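# Sums of Quadratic Costs with Orthogonality Constraints: When Is the Łojasiewicz Exponent 1/2?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Wu and So proved that $\operatorname{tr}(X^TAXB)$ has Łojasiewicz exponent $1/2$ on the Stiefel manifold ${\rm St}(m,n)$, whatever ties occur among the eigenvalues of $A$ and $B$. We ask whether this survives when one adds several such functions that are diagonalized and sorted in the same way. These sums are the functions $\sum c_{ij}X_{ij}^2$ with a Monge array $(c_{ij})$. We show that they never have spurious local minima. However, the exponent is $1/2$ at every critical point if and only if the support of the mixed differences of the array is *arborally satisfied*, a condition from the theory of binary search trees. Otherwise it is at least $3/4$ somewhere. For every Monge array we also prove a global Hölder error bound, and we show that the worst-case order of growth around the minimizers is exactly $2\min\{n,m-1\}$.

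## 1 Introduction

Sums of quadratic costs under orthogonality constraints arise in multivariate statistics and in continuous methods for the assignment problem [1, 3, 10]. When the data matrices on each side commute, the problem takes the form
$$\min_{X\in{\rm St}(m,n)}\Big\{F(X)=\sum_{s=1}^r\operatorname{tr}(X^TA_sXB_s)=\sum_{i,j}c_{ij}X_{ij}^2\Big\},\tag{1}$$
where ${\rm St}(m,n)=\{X\in\mathbb R^{m\times n}:X^TX=I_n\}$, the matrices $A_s,B_s$ are diagonal, and $c_{ij}=\sum_s(A_s)_{ii}(B_s)_{jj}$.

The case $r=1$ is well understood. Liu, Wu and So [15] obtained a Lipschitzian error bound for the critical set and the Łojasiewicz exponent $1/2$, and deduced that line-search methods converge linearly. The geometric counterpart of their result is the Morse–Bott property [2, 7]. Less is known for $r>1$. The optimal value is that of a linear assignment problem [1, 10], but this does not describe the other critical points or the behavior of local methods. Wang et al. [18] analyze the landscape of the particular sums that occur in heteroscedastic PCA. In another direction, Gao et al. [8] show that adding a linear term raises the worst-case exponent to $3/4$ when $n=1$. Error bounds for general polynomial systems [14] apply to (1), but their exponents are exponentially small in the number of variables.

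We consider sums whose terms do not compete, in the sense that one ordering of the rows and columns sorts all of them. Such terms have a common minimizer, so one might expect the theorem of [15] to pass to the sum. Our main contribution is to determine exactly when it does (Theorem 1). The answer depends only on a set $S$ of grid points that records the pattern of ties: no two points of $S$ may span an otherwise empty rectangle. For $r=1$ the set $S$ is a Cartesian product, which explains why ties are harmless in [15]. For arbitrary $S$, we prove Hölder error bounds whose exponents are bounded below in terms of $n$ alone (Theorem 2). Two of these bounds are sharp (Proposition 2).

Several ingredients come from elsewhere. Monotonicity along QR and Toda flows is classical [6, 13]. Arborally satisfied sets and their staircase property are due to Demaine et al. [5]. Section 4 puts into quantitative form two standard devices for Schubert varieties, namely contraction by a diagonal subgroup [12] and transversality of opposite varieties [16]. Combinatorial smoothness criteria for a single Schubert variety are known (see [9]). The critical sets here are instead intersections of several Schubert and opposite Schubert varieties, and may be reducible.

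We write $\|\cdot\|$ for the Frobenius or Euclidean norm, $[M,N]=MN-NM$, and $\mathcal O^m={\rm St}(m,m)$. The sets of critical points and of global minimizers of (1) are $\mathcal X$ and $\mathcal X_{\min}$, and $F_{\min}$ is the optimal value. Constants hidden in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the problem data and the parameters of the method, but not on $X$.

## 2 Background

### 2.1 Descent Directions

Let $G(X)=\nabla F(X)X^T-X\nabla F(X)^T$. For fixed $\rho>0$, the search direction used in [15] is $-D_\rho(X)$, where
$$D_\rho(X)=\big(I-(1-2\rho)XX^T\big)G(X)X .$$
If $[X\ X_\perp]\in\mathcal O^m$, then $X_\perp^TGX_\perp=0$ and $D_\rho=X_\perp(X_\perp^TGX)+2\rho X(X^TGX)$. Hence
$$\|D_\rho\|\asymp\|G\|,\qquad \langle\nabla F,D_\rho\rangle=\|X_\perp^TGX\|^2+\rho\|X^TGX\|^2\asymp\|G\|^2,\tag{2}$$
and $\mathcal X$ is the zero set of $G$. We say that $F$ *has exponent $\theta$* at $X^*\in\mathcal X$ if $|F(X)-F(X^*)|^\theta\le\eta\|D_\rho(X)\|$ for some $\eta>0$ and all feasible $X$ near $X^*$.

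### 2.2 Monge Arrays

Append $m-n$ zero columns to $(c_{ij})$. Throughout, we assume that after a permutation of its rows and columns, which we fix, the resulting square array is *Monge* [4]:
$$w_{kl}:=c_{k+1,l}+c_{k,l+1}-c_{kl}-c_{k+1,l+1}\ge0\qquad(1\le k,l\le m-1).$$
Its *support* is $S=\{(k,l):w_{kl}>0\}$. We assume $S\ne\emptyset$, since otherwise $F$ is constant.

For $c_{ij}=a_ib_j$ we have $w_{kl}=(a_k-a_{k+1})(b_{l+1}-b_l)$. Thus the assumption holds whenever one ordering makes the diagonals of all the $A_s$ nonincreasing and the zero-padded diagonals of all the $B_s$ nondecreasing. In particular, it holds for every instance in [15] after diagonalization.

It suffices to work with square matrices. Indeed, let $\pi:\mathcal O^m\to{\rm St}(m,n)$ delete the added columns. The square array defines the function $F\circ\pi$, which has the same matrix $G$ as $F$. The map $\pi$ is surjective, open and $1$-Lipschitz. By (2), critical points and exponents therefore correspond under $\pi$, and upper bounds on distances descend to ${\rm St}(m,n)$.

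For $X\in\mathcal O^m$ and $0\le k,l\le m$, let $E_k$ be the span of the first $k$ coordinate vectors, and let $V_l=V_l(X)$ be the span of the first $l$ columns of $X$. Let $P_k$ and $\Pi_l=XP_lX^T$ be the orthogonal projectors onto these spaces. Telescoping gives
$$c_{ij}=c_{im}+c_{mj}-c_{mm}-\sum_{k\ge i,\,l\ge j}w_{kl}.$$
Since the rows and columns of $X$ are unit vectors, we obtain
$$F(X)=\text{const}-\sum_{(k,l)\in S}w_{kl}\operatorname{tr}(P_k\Pi_l),\qquad \operatorname{grad}F(X)=\tfrac12GX=-\sum_{(k,l)\in S}w_{kl}[P_k,\Pi_l]X.\tag{3}$$
This also shows that every Monge array gives, up to a constant, a sum of commonly sorted terms. We set
$$\Delta(X)=\max_{(k,l)\in S}\|[P_k,\Pi_l]\|,\qquad q=\min\{\#\text{ rows that meet }S,\ \#\text{ columns that meet }S\}.$$

If columns $j<j'$ of the array are both zero, then $\sum_{j\le l<j'}w_{kl}=0$ for every $k$. So no column index of $S$ separates two added columns. It follows that $\Delta(X)$ depends only on $\pi(X)$, and that
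$$q\le\min\{n,m-1\}.$$

### 2.3 The Critical Points

For invertible $g$ and $X\in\mathcal O^m$, let $g*X$ be the orthogonal factor in the QR decomposition of $gX$, with the triangular factor having positive diagonal. This is a smooth group action. It satisfies $V_l(g*X)=gV_l(X)$, and $g*X=gX$ when $g$ is orthogonal. By compactness,
$$\|g*X-X\|\lesssim\|g-I\|\quad\text{whenever }\|g-I\|\le1/2.\tag{4}$$

Let $Y$ be symmetric. The velocity of the curve $(I+tY)*X$ at $t=0$ is $X(Z-Z^T)$, where $Z$ is the strictly lower triangular part of $X^TYX$. Its norm is at most $\|Y\|$. Along this curve, at $t=0$,
$$\dot\Pi_l=(I-\Pi_l)Y\Pi_l+\Pi_lY(I-\Pi_l)=[\Pi_l,[\Pi_l,Y]].$$
Differentiating the first formula in (3) therefore yields
$$\Big|\sum_{(k,l)\in S}w_{kl}\big\langle[\Pi_l,P_k],[\Pi_l,Y]\big\rangle\Big|\le\|Y\|\,\|\operatorname{grad}F(X)\|.\tag{5}$$

**Proposition 1.** (Benign Landscape)

(a) *We have $\Delta(X)^2\lesssim\|D_\rho(X)\|\lesssim\Delta(X)$. Thus $\mathcal X=\{\Delta=0\}$, and $F$ takes finitely many values on $\mathcal X$.*

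(b) *At every critical point that is not a global minimizer, the Riemannian Hessian of $F$ has a negative eigenvalue.*

**Proof.** For $Y=\operatorname{Diag}(m,\dots,1)$,
$$\langle[\Pi_l,P_k],[\Pi_l,Y]\rangle=2\sum_{i\le k<j}(j-i)(\Pi_l)_{ij}^2\ge\|[P_k,\Pi_l]\|^2 .$$
So (5) gives the first inequality in (a), and (3) gives the second. On $\mathcal X$, each trace in (3) equals the integer $\dim(E_k\cap V_l)$. This proves (a).

For every $X$ we have $\dim(E_k\cap V_l)\le\operatorname{tr}(P_k\Pi_l)\le\min\{k,l\}$, with equality throughout at $X=I$. Hence
$$F(X)-F_{\min}=\sum_{(k,l)\in S}w_{kl}\big(\min\{k,l\}-\operatorname{tr}(P_k\Pi_l)\big).\tag{6}$$
Let $X\in\mathcal X\setminus\mathcal X_{\min}$, and choose $(k,l)\in S$ with $\dim(E_k\cap V_l)<\min\{k,l\}$. Since $P_k$ and $\Pi_l$ commute, there are unit vectors $u\in E_k\cap V_l^\perp$ and $v\in E_k^\perp\cap V_l$.

Put $X(t)=(I+tuv^T)*X$. The matrix $uv^T$ is strictly upper triangular, so every $\dim(E_{k'}\cap V_{l'})$ is constant along this curve. Therefore no trace in (3) falls below its initial value. The trace indexed by $(k,l)$ increases by $t^2/(1+t^2)$. Thus $F(X(t))\le F(X)-w_{kl}t^2/(1+t^2)$, which proves (b). ∎

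In particular, a point is critical for a sum of commonly sorted terms exactly when it is critical for each term.

### 2.4 Main Results and Convergence of the Line-Search Method

**Definition 1.** ([5]) A finite set $S\subset\mathbb Z^2$ is *arborally satisfied* if, for any two of its points in different rows and different columns, the closed axis-parallel rectangle that they span contains a third point of $S$.

These are the sets that record the nodes touched over time by a binary search tree algorithm [5].

**Theorem 1.** (Characterization of the Exponent 1/2) *The following are equivalent:*

(i) *$S$ is arborally satisfied.*

(ii) *$\operatorname{dist}(X,\mathcal X)\lesssim\|D_\rho(X)\|$ for all $X\in{\rm St}(m,n)$.*

(iii) *$F$ has exponent $1/2$ at every critical point.*

(iv) *At every critical point, $F$ has some exponent $\theta<3/4$.*

**Theorem 2.** (Global Hölder Error Bounds) *For every Monge array and all $X\in{\rm St}(m,n)$,*
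$$\operatorname{dist}(X,\mathcal X)\lesssim\Delta(X)^{1/q}\lesssim\|D_\rho(X)\|^{1/(2q)},\qquad \operatorname{dist}(X,\mathcal X_{\min})^{2q}\lesssim F(X)-F_{\min}.$$

These theorems are proved in Sections 3 and 4. The next two results are proved in the appendix.

**Proposition 2.** (Sharpness) *Let $1\le q\le\min\{n,m-1\}$, and let*
$$F(X)=\sum_{l<q}w_{l+1,l}\sum_{i>l+1,\ j\le l}X_{ij}^2-w_{1q}\sum_{j\le q}X_{1j}^2$$
*with any positive weights, so that $S=\{(l+1,l):1\le l<q\}\cup\{(1,q)\}$. As $\sigma\downarrow0$, there are feasible points $X_\sigma$ and $X'_\sigma$ that tend to the same global minimizer, lie at distance $\asymp\sigma$ from both $\mathcal X$ and $\mathcal X_{\min}$, and satisfy*
$$\Delta(X_\sigma)\asymp\sigma^q,\qquad F(X'_\sigma)-F_{\min}\asymp\sigma^{2q},\qquad\|D_\rho(X'_\sigma)\|\lesssim\sigma^{2q-1}.$$
*In particular, every exponent of $F$ at that minimizer is at least $1-1/(2q)$.*

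Thus the power $1/q$ and the growth order $2q$ in Theorem 2 are optimal for every possible $q$. The power $1/(2q)$ cannot be raised above $1/(2q-1)$.

**Corollary 1.** (Linear Convergence) *Let $X^{(j+1)}=R(X^{(j)},-\alpha_jD_\rho(X^{(j)}))$, where $R$ is a smooth retraction and $\alpha_j$ is found by Armijo backtracking from a fixed initial step. If $S$ is arborally satisfied, then from every starting point the iterates converge R-linearly to a critical point.*

## 3 Proof of Theorem 1

The proof has four steps. The first three establish (i) ⇒ (ii) ⇒ (iii). Since (iii) ⇒ (iv) is trivial, the last step closes the cycle.

### 3.1 Ordering the Support

We shall enforce the relations $[P_k,\Pi_l]=0$ one at a time, in an order that lets us preserve those already enforced. Call a pair $(k,l)$ *trivial* if $k\in\{0,m\}$ or $l=0$. The relation for a trivial pair always holds. The following is proved in the appendix.

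**Proposition 3.** *An arborally satisfied set $S$ can be linearly ordered so that, for each $p=(k,l)\in S$, there are integers $0\le a<k<b\le m$ and $0\le\tau<l$ with the following properties:*

(a) *Each of $(a,\tau),(k,\tau),(b,\tau),(a,l),(b,l)$ is trivial or is a point of $S$ preceding $p$.*

(b) *Every $(k',l')\in S$ preceding $p$ has $k'\le a$, or $k'\ge b$, or $l'\le\tau$.*

### 3.2 Constructing a Nearby Critical Point

We need a standard fact about two projectors.

**Lemma 1.** *For orthogonal projectors $P,\Pi$ on a Euclidean space, there is an orthogonal $U$ with $[P,U\Pi U^T]=0$ and $\|U-I\|\le2\|[P,\Pi]\|$.*

**Proof.** The space is an orthogonal sum of common invariant lines and planes, where on each plane $P$ and $\Pi$ project onto lines at an angle $\vartheta\in(0,\pi/2)$; see [11]. On such a plane, a rotation through $\phi=\min\{\vartheta,\pi/2-\vartheta\}$ makes the two lines equal or perpendicular. The plane contributes at most $2\phi^2$ to $\|U-I\|^2$, and it contributes $\frac12\sin^22\phi\ge\frac12\phi^2$ to $\|[P,\Pi]\|^2$. ∎

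**Proposition 4.** *If $S$ is arborally satisfied, then $\operatorname{dist}(X,\mathcal X)\le5^{|S|}\Delta(X)$ for all $X\in\mathcal O^m$.*

**Proof.** Suppose that $X$ satisfies the relations of all points preceding $p=(k,l)$, and take $a,b,\tau$ from Proposition 3. Put $Q=(P_b-P_a)(I-\Pi_\tau)$. By property (a),
$$I=P_a+(I-P_b)+(P_b-P_a)\Pi_\tau+Q$$
is a decomposition into four orthogonal projectors, each commuting with $P_k$ and $\Pi_l$. On the ranges of the first three we have $P_k=I$, $P_k=0$ and $\Pi_l=I$, respectively. So $P_k$ and $\Pi_l$ commute on those ranges.

Apply Lemma 1 in the range of $Q$, and extend $U$ by the identity. Then $UX$ satisfies the relation for $p$, and $\|UX-X\|\le2\Delta(X)$.

We have $U-I=Q(U-I)Q$. Moreover, $P_{k'}Q=0$ for $k'\le a$, $P_{k'}Q=Q$ for $k'\ge b$, and $\Pi_{l'}Q=0$ for $l'\le\tau$. By property (b), for each earlier point $(k',l')$ the matrix $U$ commutes with $P_{k'}$ or with $\Pi_{l'}$. In either case $[P_{k'},U\Pi_{l'}U^T]=0$, so all earlier relations survive.

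Since $\Delta$ is $2$-Lipschitz, $\Delta(UX)\le5\Delta(X)$. Starting from an arbitrary $X$, we therefore reach $\mathcal X$ in $|S|$ steps, having moved by at most $2\sum_{0\le i<|S|}5^i\Delta(X)\le5^{|S|}\Delta(X)$. ∎

### 3.3 Passing from Commutators to the Gradient

The commutators in (3) could partly cancel, and Proposition 1 controls only their squares. To recover the lost factor, we apply (5) with a matrix $Y$ as small as $d=\operatorname{dist}(X,\mathcal X)$.

Let $d>0$ be small and let $X^*$ be a nearest critical point. Write $X=e^\Omega X^*$ with $\Omega$ skew-symmetric and $\|\Omega\|\le2d$. Let $Y$ be the symmetric matrix with zero diagonal that agrees with $\Omega$ below the diagonal. Then $\|Y\|=\|\Omega\|$.

Fix $(k,l)\in S$. The operators $\mathsf A=[P_k,\cdot\,]$ and $\mathsf B=[\Pi_l(X^*),\cdot\,]$ on matrices are self-adjoint, and they commute because $X^*\in\mathcal X$. Comparing the two off-diagonal blocks determined by $P_k$ shows that $\mathsf AY=-\mathsf A^2\Omega$. Since $\Pi_l=\Pi_l(X^*)-\mathsf B\Omega+O(d^2)$, we have
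$$[\Pi_l,P_k]=\mathsf{AB}\Omega+O(d^2),\qquad[\Pi_l,Y]=\mathsf BY+O(d^2).$$
Now $\langle\mathsf{AB}\Omega,\mathsf BY\rangle=\langle\mathsf B\Omega,\mathsf{BA}Y\rangle=-\|\mathsf{AB}\Omega\|^2$. Therefore
$$\langle[\Pi_l,P_k],[\Pi_l,Y]\rangle=-\|[P_k,\Pi_l]\|^2+O(d^3),$$
with constants independent of $X^*$. The leading terms all have the same sign, even at a saddle point. Thus (5) gives
$$\Delta(X)^2\lesssim d\,\|\operatorname{grad}F(X)\|+d^3 .$$

Under (i), Proposition 4 gives $d\lesssim\Delta(X)$. Hence $d\lesssim\|\operatorname{grad}F(X)\|$ once $d$ is below a fixed threshold. For the remaining $X$, the gradient norm is bounded below by compactness. This proves (ii).

Now assume (ii). Let $X$ be near a critical point $X^*$, and let $\hat X$ be a critical point nearest to $X$. Then $\hat X$ is also near $X^*$, so $F(\hat X)=F(X^*)$ because there are finitely many critical values. Taylor's theorem at $\hat X$ gives
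$$|F(X)-F(\hat X)|\lesssim\|X-\hat X\|^2\lesssim\|D_\rho(X)\|^2.\tag{7}$$
This proves (iii), by the same deduction as in [15].

### 3.4 Necessity of the Condition

Suppose that $(k,l),(k',l')\in S$, with $k<k'$ and $l\ne l'$, span a rectangle containing no other point of $S$. Reversing the columns of the square array and changing its sign preserves the Monge property, reflects $S$, and does not affect (iv). So we may assume $l>l'$.

Select the rows $k,k+1,k'+1$ and the columns $l',l'+1,l+1$. Match the remaining rows and columns arbitrarily, and let $\mathcal M\subset\mathcal O^m$ consist of the matrices with a $1$ in every matched position. A point of $\mathcal M$ is determined by its selected submatrix $Z\in\mathcal O^3$.

The four mixed differences of the selected $3\times3$ subarray are the sums of $w$ over four blocks that partition the rectangle. They are $w'_{12}=w_{kl}$, $w'_{21}=w_{k'l'}$ and $w'_{11}=w'_{22}=0$. By (3),
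$$F|_{\mathcal M}=\text{const}+w_{kl}Z_{13}^2+w_{k'l'}Z_{31}^2 .$$
Up to a constant, this is the function of Proposition 2 with $m=n=3$ and $q=2$.

For $X\in\mathcal M$, the matrix $\nabla F(X)=(2c_{ij}X_{ij})$ has the same block pattern as $X$. Hence $\operatorname{grad}F(X)$ is tangent to $\mathcal M$ and equals the gradient of $F|_{\mathcal M}$. The minimizer in Proposition 2 is therefore a critical point of $F$ at which every exponent is at least $3/4$. So (iv) fails. ∎

## 4 Proof of Theorem 2

This proof does not use Theorem 1. The idea is to magnify the error by a diagonal scaling, correct it by compactness, and observe that undoing the scaling shrinks the correction.

### 4.1 Preliminary Observations

The map $X\mapsto X^T$ transposes $S$ and preserves distances and $\Delta$. We may thus assume that the set $K$ of rows meeting $S$ has $q$ elements. Define
$$h(i)=\#\{k\in K:k<i\}\in\{0,\dots,q\},$$
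and partition matrices into blocks according to the level sets of $h$.

By the inverse function theorem, there is $c_0>0$ such that every $g$ with $\|g-I\|\le c_0$ has a factorization
$$g=LU,\qquad \|L-I\|+\|U-I\|\lesssim\|g-I\|,\qquad\|L-I\|,\|U-I\|\le\tfrac12.\tag{8}$$
Here $U$ is block upper triangular, and $L$ is block lower triangular with identity diagonal blocks.

For each of the finitely many integer arrays $\nu=(\nu_{kl})_{(k,l)\in S}$ with $0\le\nu_{kl}\le l$, put
$$\mathcal Y^+_\nu=\{X:\dim(V_l\cap E_k)\ge\nu_{kl}\text{ on }S\},\qquad \mathcal Y^-_\nu=\{X:\dim(V_l\cap E_k^\perp)\ge l-\nu_{kl}\text{ on }S\}.$$
Under the action $*$, invertible block upper triangular matrices preserve $\mathcal Y_\nu^+$, and invertible block lower triangular matrices preserve $\mathcal Y^-_\nu$. On the intersection, $V_l=(V_l\cap E_k)\oplus(V_l\cap E_k^\perp)$ for all $(k,l)\in S$. Hence $\mathcal Y_\nu^+\cap\mathcal Y_\nu^-\subset\mathcal X$.

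Let $\varepsilon^+_\nu(X)$ be the least $\varepsilon\ge0$ such that, for every $(k,l)\in S$, the space $V_l$ has a $\nu_{kl}$-dimensional subspace on which $\|(I-P_k)x\|\le\varepsilon\|x\|$. Define $\varepsilon^-_\nu$ in the same way, with dimension $l-\nu_{kl}$ and with $P_k$ in place of $I-P_k$. By the Courant–Fischer theorem, $\varepsilon_\nu^\pm$ is continuous. Its zero set is $\mathcal Y_\nu^\pm$.

### 4.2 A One-Sided Estimate

**Proposition 5.** *There is $\varepsilon_0>0$ such that, for either sign, $\varepsilon_\nu^\pm(X)\le\varepsilon_0$ implies that $\mathcal Y_\nu^\pm\neq\emptyset$ and $\operatorname{dist}(X,\mathcal Y_\nu^\pm)\lesssim\varepsilon_\nu^\pm(X)^{1/q}$.*

**Proof.** Reversing the order of the rows exchanges the two cases, so we treat the sign $+$. By compactness, choose $\varepsilon_0>0$ so that $\varepsilon_\nu^+(X')\le\varepsilon_0$ implies $\|X'-W\|\le c_0$ for some $W\in\mathcal Y_\nu^+$.

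Let $0<\varepsilon=\varepsilon^+_\nu(X)\le\varepsilon_0$, and put
$$\delta=(\varepsilon/\varepsilon_0)^{1/q},\qquad H=\operatorname{Diag}(\delta^{-h(1)},\dots,\delta^{-h(m)}),\qquad X'=H*X.$$
The matrix $H$ commutes with each $P_k$, and its diagonal entries lie in $[1,\delta^{-q}]$. So $\|(I-P_k)x\|\le\varepsilon\|x\|$ implies $\|(I-P_k)Hx\|\le\delta^{-q}\varepsilon\|Hx\|$. It follows that $\varepsilon^+_\nu(X')\le\varepsilon_0$.

Choose $W$ as above and factor $X'W^T=LU$ by (8). Then
$$X=(H^{-1}LH)*W',\qquad\text{where }W'=(H^{-1}U)*W\in\mathcal Y^+_\nu .$$
Every nonzero entry of $L-I$ is in a position $(i,j)$ with $h(i)>h(j)$. The conjugation multiplies it by $\delta^{h(i)-h(j)}\le\delta$. Thus $\|H^{-1}LH-I\|\le\delta/2$, and (4) gives $\|X-W'\|\lesssim\delta$. ∎

### 4.3 Combining the Two Sides

Since $\mathcal O^m$ is bounded, it suffices to prove each distance bound when its right-hand side is small. For $(k,l)\in S$, let $1\ge\lambda_1\ge\dots\ge\lambda_l\ge0$ be the eigenvalues of $\Pi_lP_k\Pi_l$ on $V_l$. Then
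$$\|[P_k,\Pi_l]\|^2=2\sum_i\lambda_i(1-\lambda_i)\ge\sum_i\min\{\lambda_i,1-\lambda_i\}.$$
With $\nu_{kl}=\#\{i:\lambda_i\ge1/2\}$, this gives $\varepsilon_\nu^\pm(X)\le\Delta(X)$. By Proposition 5, there are points $X^\pm\in\mathcal Y^\pm_\nu$ within $O(\Delta(X)^{1/q})$ of $X$.

Factor $X^-(X^+)^T=LU$ by (8). Then
$$U*X^+=L^{-1}*X^-\in\mathcal Y^+_\nu\cap\mathcal Y^-_\nu\subset\mathcal X.$$
By (4) and (8), this point is within $O(\Delta(X)^{1/q})$ of $X$. Together with Proposition 1(a), this proves the bounds for $\mathcal X$.

Finally, take $\nu_{kl}=\min\{k,l\}$, so that $\mathcal Y^+_\nu=\mathcal X_{\min}$ by (6). At most $\nu_{kl}$ of the $\lambda_i$ are nonzero, and hence
$$1-\lambda_{\nu_{kl}}\le\sum_{i\le\nu_{kl}}(1-\lambda_i)=\min\{k,l\}-\operatorname{tr}(P_k\Pi_l).$$
Thus $\varepsilon_\nu^+(X)^2\lesssim F(X)-F_{\min}$, and Proposition 5 gives the growth bound. ∎

## 5 Examples

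**Convex costs.** If $m=n$ and $c_{ij}=\varphi(j-i)$ with $\varphi$ convex, then $w_{kl}$ is the second difference of $\varphi$ at $l-k$. A strictly convex $\varphi$ gives the full grid, and $\varphi(x)=\max\{x,0\}^2$ gives the triangle $k\le l$. Both have exponent $1/2$ everywhere. The choice $\varphi(x)=|x|$ gives the diagonal, which is not arborally satisfied for $m\ge3$.

**Two terms can destroy linear convergence.** Let $F=X_{13}^2+X_{31}^2$ on $\mathcal O^3$. On the geodesic of rotations through an angle $\phi$ about $e_1+e_3$, we have $F=2\sin^4(\phi/2)$. Near $I$, this geodesic is the fixed set of conjugation by the half-turn about the same axis. That conjugation is an isometry preserving $F$, so the gradient is tangent to the geodesic. With the exponential retraction and small $\phi_0>0$, the method of Corollary 1 gives $\phi_j-\phi_{j+1}\asymp\phi_j^3$. Hence $\phi_j\asymp j^{-1/2}$.

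**Banded orthogonal matrices.** For integers $a,b\ge0$, let $S$ consist of all grid points of the form $(l+a,l)$ or $(k,k+b)$. By (6), $F-F_{\min}$ is comparable to the sum of squares of the entries outside the band $-a\le j-i\le b$. If these entries are at most $\varepsilon$ in absolute value, Theorem 2 gives an exactly banded orthogonal matrix within distance $O(\varepsilon^{1/(m-1)})$. By Proposition 2, the exponent is sharp for $a=1$, $b=m-2$.

**The Monge assumption cannot be dropped.** For the array with rows $(0,-1,2)$, $(2,0,-1)$, $(-1,2,0)$, we have $F(e^\Omega)=\frac12\|\Omega\|^2+O(\|\Omega\|^3)$ for skew-symmetric $\Omega$. So $I$ is a strict local minimizer with value $0$, while a cyclic permutation matrix has value $-3$.

## 6 Conclusion

Adding commonly sorted quadratic costs never creates spurious local minima. It preserves the exponent $1/2$ exactly when the support is arborally satisfied, and the worst-case order of growth is $2\min\{n,m-1\}$. Two questions remain open. We have not determined the exact Łojasiewicz exponent when the support is not arborally satisfied. For the worst-case error bound in terms of $\|D_\rho\|$, our results place the best power between $1/(2q)$ and $1/(2q-1)$.

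## Appendix

### A Proof of Proposition 2

We work on $\mathcal O^m$, with the zero columns placed last. Let $J_l$ be the rotation in the $(l,l+1)$ coordinate plane that sends $e_l$ to $\sqrt{1-\sigma^2}\,e_l+\sigma e_{l+1}$. Put $X_\sigma=J_1\cdots J_q=I+O(\sigma)$.

This matrix is upper Hessenberg, and its first $q$ subdiagonal entries equal $\sigma$. The only nonzero entry of its first row beyond column $q$ is $(X_\sigma)_{1,q+1}=(-\sigma)^q$. Hence
$$f_\sigma:=F(X_\sigma)-F_{\min}=w_{1q}\sigma^{2q},\qquad\Delta(X_\sigma)^2=2\sigma^{2q}(1-\sigma^{2q}).$$

By (6), a minimizer $W$ satisfies $V_l(W)\subset E_{l+1}$ for $l<q$, and $e_1\in V_q(W)$. Suppose that $W_{l+1,l}\ne0$ for all $l<q$. Then $e_1$ and the first $q-1$ columns of $W$ span $E_q$. This forces $V_q(W)=E_q$, so $W_{q+1,q}=0$.

Thus every minimizer has a zero among its first $q$ subdiagonal entries, and $\operatorname{dist}(X_\sigma,\mathcal X_{\min})\ge\sigma$. These entries lie in the first $n$ columns, so the bound also holds on ${\rm St}(m,n)$. All critical points near the minimizer $I$ are minimizers, since there are finitely many critical values. So the distances to $\mathcal X$ and $\mathcal X_{\min}$ agree near $I$, and likewise near $\pi(I)$.

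Let $X'_\sigma$ minimize $F(X)+4f_\sigma\sigma^{-2}\|X-X_\sigma\|^2$ over $\mathcal O^m$. Comparison with $X_\sigma$ gives $\|X'_\sigma-X_\sigma\|\le\sigma/2$ and $F(X'_\sigma)-F_{\min}\le f_\sigma$. First-order optimality gives
$$\|\operatorname{grad}F(X'_\sigma)\|\le4f_\sigma/\sigma\lesssim\sigma^{2q-1}.$$
Also $\operatorname{dist}(X'_\sigma,\mathcal X_{\min})\ge\sigma/2$, so Theorem 2 yields $F(X'_\sigma)-F_{\min}\gtrsim\sigma^{2q}$. An exponent $\theta$ at $I$ must therefore satisfy $\sigma^{2q\theta}\lesssim\sigma^{2q-1}$, that is, $\theta\ge1-1/(2q)$. ∎

### B Proof of Corollary 1

The argument is standard; compare [15, 17]. Write $D_j=D_\rho(X^{(j)})$. By smoothness and compactness, $F(R(X,\xi))=F(X)+\langle\nabla F(X),\xi\rangle+O(\|\xi\|^2)$ for bounded tangent vectors $\xi$. By (2), the Armijo steps are then bounded away from zero, and
$$\|X^{(j+1)}-X^{(j)}\|^2\lesssim\|D_j\|^2\lesssim F(X^{(j)})-F(X^{(j+1)}).$$
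So $F(X^{(j)})$ decreases to a limit $F_\infty$, and $D_j\to0$. By Theorem 1(ii), $\operatorname{dist}(X^{(j)},\mathcal X)\to0$. As there are finitely many critical values, the critical points nearest to $X^{(j)}$ have value $F_\infty$ for large $j$. Then (7) gives
$$F(X^{(j)})-F_\infty\lesssim F(X^{(j)})-F(X^{(j+1)}).$$
Hence $F(X^{(j)})-F_\infty$ decays geometrically, and so do the step lengths. The iterates therefore converge R-linearly, and their limit is critical. ∎

### C Proof of Proposition 3

Any two points of $S$ are joined by a *staircase*: a sequence of points of $S$, monotone in each coordinate, in which consecutive points share a row or a column [5]. This follows by induction on the $\ell_1$-distance, splitting at the third point in Definition 1.

For a fixed column $l$, let $\tau(k)$ be the largest $l'<l$ with $(k,l')\in S$, or $0$ if there is none. Order $S$ by increasing column. Within column $l$, order the points by nonincreasing $\tau(k)$, breaking ties arbitrarily.

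Given $p=(k,l)$, put $\tau=\tau(k)$. Let $a<k$ and $b>k$ be the nearest rows for which $(a,l)$ and $(b,l)$ are points of $S$ preceding $p$. Take $a=0$ or $b=m$ if there is no such row. We claim that
$$\tau(k')\le\tau\qquad\text{for }a<k'<b.\tag{9}$$
We may assume $\tau(k')>0$. A staircase from $(k',\tau(k'))$ to $p$ enters column $l$ along some row $k''$ weakly between $k'$ and $k$. Then $(k'',l)\in S$ and $\tau(k'')\ge\tau(k')$. Since $a<k''<b$, the point $(k'',l)$ does not precede $p$, so $\tau(k'')\le\tau$. This proves (9).

A point $(k',l')$ preceding $p$ with $a<k'<b$ has $l'<l$. Thus $l'\le\tau(k')\le\tau$, which is property (b).

In property (a), only $(a,\tau)$ and $(b,\tau)$ need an argument, and the two cases are symmetric. Assume $a>0$ and $\tau>0$. The ordering gives $\tau(a)\ge\tau$, and if equality holds then $(a,\tau)\in S$. Otherwise, a staircase from $(k,\tau)$ to $(a,\tau(a))$ leaves column $\tau$ along a row $k''\in[a,k]$. For this row, $(k'',\tau)\in S$ and $\tau(k'')>\tau$. By (9), $k''=a$. In both cases $(a,\tau)\in S$, and it precedes $p$ because $\tau<l$. ∎
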